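# Competing with the Smallest Disjunctive Tree: Nearly Tight Bounds for Progressive Convexification under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how closely an objective-guided convexification can compete with the best branching tree. Let $N$ be the encoding length of a mixed-integer linear program (MILP) with bounded integer variables. Let $S$ be the number of leaves of the smallest variable-branching tree that proves a given bound, and let $M=N+S$. We give a *box shaving algorithm* that finds a tree proving the bound in time $M^{O(\log M)}$. Our main result is that, under the Exponential Time Hypothesis, no deterministic algorithm improves this to $M^{o(\log M/(\log\log M)^3)}$, even for 0-1 programs. The lower bound persists when the algorithm may replace the tree by any explicitly listed family of bound-factor products, together with the semidefinite constraints on that family and polylogarithmically many rounds of cuts derived from it. Under the same hypothesis, such algorithms cannot run in polynomial time even when a tree of depth $(\log\log N)^4$ exists.

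*Key words:* Mixed-integer programming, disjunctive programming, reformulation-linearization technique, sum of squares, automatability.

## 1. Introduction

The convex hull of a bounded MILP can be described by disjunctive programming (Balas 1979) or by the reformulation-linearization technique (RLT) (Sherali and Adams 1990, Adams and Sherali 2005). For 0-1 programs there are semidefinite descriptions as well (Lovász and Schrijver 1991, Lasserre 2001). These descriptions are exponentially large, although a given objective function may need only a small part of them.

Chen, Küçükyavuz and Sen (2011) let the objective function choose that part. Their convex hull tree and cutting plane tree algorithms grow a branching tree, convexify over its leaves, and terminate finitely. They observe that few leaves are needed in their examples. They close by suggesting a Progressive RLT Process, which would adapt to the optimization rather than fix a level of the hierarchy beforehand.

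Some programs have no small RLT or semidefinite certificate at all (Grigoriev 2001, Lauria and Nordström 2015). A progressive method should therefore be judged on instances where a small certificate exists. The most favorable case is that a small *tree* exists, since RLT and semidefinite relaxations can imitate any tree and have many other options besides.

This case is well understood for methods that must return a tree for a 0-1 program. The search of Beame and Pitassi (1996) takes quasi-polynomial time. Polynomial time is impossible under complexity assumptions (Alekhnovich and Razborov 2008, Mertz et al. 2019), and de Rezende (2021) proves a nearly matching lower bound. These results concern tree-like resolution, and Gläser and Pfetsch (2024) discuss their transfer to branch-and-bound. They leave open whether the additional freedom of RLT, or of its semidefinite version, allows one to match the best tree in polynomial time.

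We consider the following questions:

- How quickly can one compete with the smallest tree when the integer variables are general and their bounds are written in binary?
- Can a progressive RLT process do substantially better?
- Does it help to add semidefinite constraints, or to convexify repeatedly over the cuts already generated?

Quasi-polynomial time suffices for the first question. Under the Exponential Time Hypothesis (ETH), the answer to the other two is negative for deterministic processes with polylogarithmically many rounds. The best possible running time is then $2^{(\log M)^{2-o(1)}}$. We know of no earlier result showing that RLT or semidefinite certificates are hard to find when a small tree exists.

Section 2 states the main theorem, and Section 3 gives the algorithm. Sections 4 and 5 construct the hard programs. Section 6 completes the proof and draws consequences for proof search.

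## 2. Trees and Progressive Convexification

Consider the problem

$$\min\{c^Tx \mid Ax\le b,\ x_j\in\mathbb Z \text{ for } j\in I\}. \tag{1}$$

The data are rational, and $Ax\le b$ includes integer bounds $0\le x_j\le u_j$ for $j\in I$. Let $X_L=\{x\mid Ax\le b\}$. We are given a rational target $\gamma$ that does not exceed the optimal value, and $N$ is the encoding length of (1) and $\gamma$. Logarithms are to base 2.

A *box* $Q$ is obtained by tightening the integer bounds. It is *settled* if $c^Tx\ge\gamma$ on $X_L\cap Q$, which includes the case that this set is empty. A *tree* splits a box recursively by disjunctions $x_j\le t\ \vee\ x_j\ge t+1$, where $j\in I$ and $t\in\mathbb Z$. It *proves* $\gamma$ if all its leaves are settled.

Let $\sigma(Q)$ be the least number of leaves of such a tree rooted at $Q$. Restricting a tree shows that $\sigma(Q')\le\sigma(Q)$ whenever $Q'\subseteq Q$. We write $S$ for the value of $\sigma$ at the initial box, and $M=N+S$.

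For the rest of this section, suppose that all variables are binary. A *product* is the indicator function of a box, that is, a product of bound factors $x_j$ and $1-x_j$. A *family* $\mathcal F$ is a set of products containing the constant $1$. A *slack* is the constant $1$ or one of the functions $b_i-A_ix$. Let $\mathcal R(\mathcal F)$ be the set of linear functionals $L$ on the real functions of the binary variables such that

$$L(1)=1,\qquad L(gq^2)\ge0\quad\text{for every slack } g \text{ and every } q\in\operatorname{span}\mathcal F. \tag{2}$$

Taking $q\in\mathcal F$ gives the RLT constraints generated by $\mathcal F$. The full system (2) is their semidefinite, or sum-of-squares, strengthening. There is no restriction on the degrees of the products.

An affine inequality $g\ge0$ is an *$\mathcal F$-cut* if $L(g)\ge0$ for all $L\in\mathcal R(\mathcal F)$. A *round* appends finitely many $\mathcal F$-cuts to the system, and these supply additional slacks for later rounds. The family *proves $\gamma$ in $r$ rounds* if $c^Tx\ge\gamma$ can be appended by round $r$.

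**PROPOSITION 1.** *Consider a 0-1 program.*

*(a) If $\mathcal F$ contains the indicators of the leaves of a tree, then every inequality valid for all the leaf sets $X_L\cap Q$ is an $\mathcal F$-cut.*

*(b) If $\mathcal F$ proves $\gamma$ in $r$ rounds, then the family $\mathcal F^r$ of nonzero products of $r$ members of $\mathcal F$ proves $\gamma$ in one round.*

*Proof.* (a) Let $g\ge0$ be such an inequality, and let $\rho$ be the indicator of a leaf $Q$. By Farkas' lemma, $g$ agrees on $Q$ with a nonnegative combination of slacks. This also holds when $X_L\cap Q$ is empty, because the bounds are among the constraints. Hence $L(g\rho)\ge0$, and the indicators of the leaves sum to $1$.

(b) Let $L\in\mathcal R(\mathcal F^r)$ for the original system. We show by induction on $i$ that $L(gq^2)\ge0$ for every slack $g$ available after $i$ rounds and every $q\in\operatorname{span}\mathcal F^{r-i}$. The case $i=0$ is (2).

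For the inductive step, take $q\in\operatorname{span}\mathcal F^{r-i-1}$ and $\varepsilon>0$. By the hypothesis, the functional
$$\phi\mapsto L((q^2+\varepsilon)\phi)/L(q^2+\varepsilon)$$
satisfies (2) for $\mathcal F$ and the system after $i$ rounds. It therefore satisfies every cut of round $i+1$. Letting $\varepsilon\to0$ completes the step. The case $i=r$, $q=1$ gives the result. □

Fix a constant $C\ge0$. A *progressive process* is a deterministic algorithm that, given a 0-1 program and a valid target $\gamma$, lists a family that proves $\gamma$ in at most $(\log N)^C$ rounds. It may choose the family by any computation. It need not solve the relaxations or write down the cuts.

This model includes methods that return a tree and any adaptive selection of RLT bound-factor products. It also includes restarted tree convexification, lift-and-project cuts and Lovász–Schrijver cuts, within the stated number of rounds.

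ETH asserts that, for some $\delta>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $n$ variables in time $O(2^{\delta n})$ (Impagliazzo and Paturi 2001).

**THEOREM 1.** *Assume ETH, and fix $C\ge0$.*

*(a) No progressive process runs in time $M^{o(\log M/(\log\log M)^3)}$.*

*(b) No progressive process runs in time polynomial in $N$ on all inputs for which a tree of depth at most $(\log\log N)^4$ proves $\gamma$.*

*Both statements hold for programs with optimal value $\gamma=1$ in which each row of $A$ has at most seven nonzero entries, all equal to $\pm1$.*

Before proving Theorem 1, we show that part (a) is close to the truth.

## 3. Box Shaving Algorithm

The search of Beame and Pitassi (1996) uses the fact that one child of the root of a tree carries at most half of the leaves. With general integer variables there are exponentially many candidates for that child. We avoid enumerating them by bisection.

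Suppose $x_j$ takes $d$ integer values in $Q$. For either end of its range, the *slab* $Q(t)$ is the part of $Q$ spanned by the $t$ values nearest that end. Algorithm 1 removes slabs that it can handle with half of its budget $T$, which is a power of two.

In line 5, width $0$ counts as a success and width $d$ as a failure. Bisection finds a success adjacent to a failure in at most $\lceil\log d\rceil$ calls, whether or not success is monotone in $t$.

**Algorithm 1** Box shaving algorithm, Shave$(Q,T)$

```
 1: if Q is settled, return the one-node tree.
 2: if T = 1, return failure.
 3: for pass = 1, ..., T do
 4:    for each j in I and each end of the range of x_j in Q do
 5:       Find by bisection a width t such that Shave(Q(t), T/2)
          succeeds and Shave(Q(t+1), T/2) fails.
 6:       If t > 0, branch to split off Q(t), attach the tree found
          for it, and replace Q by the other child.
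 7:    end for
 8:    if Q is settled, return the tree built so far.
 9: end for
10: return failure.
```

**PROPOSITION 2.** *Assume that the integer variables of (1) are bounded, and let $B=\sum_{j\in I}\lceil\log(u_j+1)\rceil\ge1$. Running Algorithm 1 on the initial box with $T=1,2,4,\ldots$ yields a tree proving $\gamma$ after at most $2(8BS)^{\lceil\log S\rceil}$ linear programs. The total time is $M^{O(\log M)}$.*

*Proof.* Every returned tree has settled leaves. We show by induction on $T$ that the call succeeds if $\sigma(Q)\le T$. This is clear for $T=1$.

Suppose a pass starts at an unsettled box $Q$ with $\sigma(Q)\le T$. In a smallest tree for $Q$, one child $Q_1$ of the root is a slab with $\sigma(Q_1)\le T/2$. Let $Q_2$ be the other child. Let $Q'\subseteq Q$ be the current box when the pass reaches the variable and end that define $Q_1$.

Either $Q'\subseteq Q_1$, or line 5 succeeds, by induction, on every slab of $Q'$ contained in $Q_1$. In the second case, line 6 leaves a box contained in $Q_2$. In both cases $\sigma$ has decreased, so $T$ passes suffice.

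Let $f(T)$ be the largest number of linear programs solved in a call. Then $f(1)=1$ and
$$f(T)\le1+T(1+2Bf(T/2))\le4BTf(T/2).$$
Hence $f(2^i)\le(8BS)^i$ for $i\le\lceil\log S\rceil$. Summing over $i$ gives the bound. □

**EXAMPLE 1.** Consider the instance of Owen and Mehrotra (2001), in the form used by Chen et al. (2011):
$$\min\{-x_1-x_2\mid 8x_1+12x_2\le27,\ 8x_1+3x_2\le18,\ x\in\{0,1,2,3\}^2\}.$$
Take $\gamma=-2$ and $T=2$. The first pass removes $x_1\ge3$, $x_2\le0$ and $x_2\ge3$. The second removes $x_1\le0$, $x_1\ge2$ and $x_2\le1$. The remaining point $(1,2)$ is infeasible, so the algorithm returns a tree with seven leaves.

## 4. Sparse Encodings of Truth Assignments

To prove Theorem 1, we hide a satisfying assignment of a formula in the choice of a few branching variables. This section gives the encoding. An assignment becomes an element of a large finite field, and its matrix of powers becomes a short sum from a fixed dictionary. Conversely, even a much longer sum can be decoded if it passes certain linear tests.

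Let $\varphi$ be a 3-CNF formula in $a_1,\ldots,a_n$ with distinct clauses $C_1,\ldots,C_m$. A literal is a statement "$a_i=\epsilon$" with $\epsilon\in\mathbb F_2$. Fix integers $1\le s\le n$ and $\kappa\ge8+\log n$, and put
$$J=2^\kappa,\qquad W=J/8,\qquad k=2\kappa s,\qquad \ell=\lceil n/s\rceil+\lceil\log k\rceil .$$

Let $\mathbb K=\mathbb F_2(\xi)$ be the field with $2^{s\ell}$ elements. It can be constructed deterministically in time polynomial in $s\ell$ (Shoup 1990). Let $\mathbb F$ be its subfield with $2^\ell$ elements, so that $\xi$ has degree $s$ over $\mathbb F$.

A subset of the algebraic closure $\overline{\mathbb K}$ is *stable* if it is closed under conjugation over $\mathbb K$. We use the convention $0^0=1$ and the following consequence of the Vandermonde determinant:

$$\text{if } Y\subseteq\overline{\mathbb K},\ |Y|\le j,\ \text{and } \sum_{\zeta\in Y}\zeta^i=0 \text{ for } 0\le i<j,\ \text{then } Y=\emptyset. \tag{3}$$

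Choose $\Omega\subseteq\mathbb F$ with $|\Omega|=k$. Lagrange interpolation gives elements $\eta_\omega\in\mathbb K$ such that

$$\pi(\xi)=\sum_{\omega\in\Omega}\eta_\omega\,\pi(\omega)\quad\text{for all }\pi\in\mathbb F[X]\text{ of degree less than }k. \tag{4}$$

For $0\le i<J$, let $i_0,\ldots,i_{\kappa-1}$ be the binary digits of $i$. The *dictionary* is $\mathcal D=\Omega\times\mathbb F^\kappa$. With $d=(\omega,\alpha)\in\mathcal D$ we associate the $J\times J$ matrix
$$(H_d)_{i,i'}=\eta_\omega\prod_{j=0}^{\kappa-1}\alpha_j^{\,i_j+i'_j},$$
which has rank at most one over $\mathbb K$.

We identify binary vectors with their supports. For $w\in\mathbb F_2^{\mathcal D}$, let $H(w)=\sum_{d\in w}H_d$. Then $\operatorname{rank}H(w)\le|w|$.

**LEMMA 1.** *For every $\zeta\in\mathbb K$ there is $w\in\mathbb F_2^{\mathcal D}$ with $|w|=k$ and $H(w)_{i,i'}=\zeta^{i+i'}$ for all $i,i'$.*

*Proof.* For $0\le j<\kappa$, choose $\pi_j\in\mathbb F[X]$ of degree less than $s$ with $\pi_j(\xi)=\zeta^{2^j}$. Let $w$ consist of the elements $(\omega,(\pi_j(\omega))_j)$ for $\omega\in\Omega$. The polynomial $\prod_j\pi_j^{\,i_j+i'_j}$ has degree less than $k$ and takes the value $\zeta^{i+i'}$ at $\xi$. Now apply (4). □

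Call $w$ *regular* if there are elements $h_0,\ldots,h_{2J-2}$ such that $H(w)_{i,i'}=h_{i+i'}$, and $h_{2i}=h_i^2$ for $i<J$. Squaring is additive in characteristic two, so regularity is a system of homogeneous $\mathbb F_2$-linear equations in $w$. For arbitrary $w$ and $i<J$, we write $h_i(w)=H(w)_{0,i}$.

**LEMMA 2.** *Assume that $w$ is regular and $|w|\le W$. Then there is a unique set $Y\subseteq\overline{\mathbb K}$ with $|Y|\le|w|$ such that $h_i(w)=\sum_{\zeta\in Y}\zeta^i$ for all $i<J$. This set is stable.*

*Proof.* By the rank bound, some column of $H(w)$ with index $r\le|w|$ is a linear combination of the preceding columns. Hence there is a monic polynomial $\mu=\sum_j\mu_jX^j$ of degree $r$ with
$$\sum_j\mu_jh_{i+j}=0\qquad(0\le i<J).$$
If $r=0$, take $Y=\emptyset$. Otherwise, define a linear functional $\Lambda$ on $\overline{\mathbb K}[X]/(\mu)$ by $\Lambda(X^i)=h_i$ for $i<r$. The recurrence gives $\Lambda(X^i)=h_i$ for all $i<J$.

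For any element $\pi=\sum_{i<r}\pi_iX^i$ of this algebra,
$$\Lambda(\pi^2)=\sum_i\pi_i^2h_{2i}=\Lambda(\pi)^2 .$$
By repeated squaring, $\Lambda$ vanishes on nilpotent elements. It therefore has the form $\Lambda(\pi)=\sum_\zeta c_\zeta\pi(\zeta)$, where $\zeta$ ranges over the distinct roots of $\mu$.

Apply the displayed identity to a polynomial equal to $1$ at one root and $0$ at the others. This gives $c_\zeta=c_\zeta^2$, so $Y=\{\zeta\mid c_\zeta=1\}$ has the required power sums.

Uniqueness follows by applying (3) to the symmetric difference of two such sets. The power sums lie in $\mathbb K$, so uniqueness implies stability. □

We next express the literals. Let $\operatorname{Tr}:\mathbb K\to\mathbb F_2$ be the trace, whose kernel is $\{\zeta^2+\zeta\mid\zeta\in\mathbb K\}$. Choose $\theta\in\mathbb K$ of trace $1$, and choose $\beta_1,\ldots,\beta_n\in\mathbb K$ linearly independent over $\mathbb F_2$. For the literal $\lambda$ stating $a_i=\epsilon$, put
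$$\psi_\lambda(X)=\beta_i^{-1}(X^2+X+\epsilon\theta).$$

Let $\mathbb O\subseteq\overline{\mathbb K}$ be the field of elements of odd degree over $\mathbb K$. We say that $f\in\mathbb O$ *satisfies* $\lambda$ if $f\in\psi_\lambda(\mathbb O)$. It satisfies a clause if it satisfies one of its literals.

No $f$ satisfies two opposite literals. If it did, adding the two preimages would give a root in $\mathbb O$ of $X^2+X+\theta$, which is an irreducible quadratic over $\mathbb K$. Consequently,

$$\text{if some } f\in\mathbb O \text{ satisfies every clause, then } \varphi \text{ is satisfiable.} \tag{5}$$

The *block* of clause $t$ is $\mathcal B_t=\{t\}\times C_t\times\mathcal D$. A vector $w\in\mathbb F_2^{\mathcal B_t}$ has one component $w^\lambda\in\mathbb F_2^{\mathcal D}$ for each $\lambda\in C_t$. It is regular if all its components are. For $0\le i<J/2$, define
$$\Phi_i(w)=\sum_{\lambda\in C_t}\ \sum_{j\le 2i}\big(\text{coefficient of }X^j\text{ in }\psi_\lambda^{\,i}\big)\,h_j(w^\lambda).$$
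The map $\Phi=(\Phi_i)_{i<J/2}$ is $\mathbb F_2$-linear.

**LEMMA 3.** *If $\varphi$ is satisfiable, there are regular vectors $w_t\in\mathbb F_2^{\mathcal B_t}$ with $|w_t|=k$, $\Phi(w_1)=\cdots=\Phi(w_m)$ and $\Phi_0(w_1)=1$.*

*Proof.* Let $a$ satisfy $\varphi$. The trace form is nondegenerate, so some $f\in\mathbb K$ has $\operatorname{Tr}(\beta_if)=a_i$ for all $i$.

In clause $t$, choose a true literal $\lambda$, stating $a_i=\epsilon$. Then $\beta_if+\epsilon\theta$ has trace zero, so $f=\psi_\lambda(\zeta)$ for some $\zeta\in\mathbb K$. Obtain $w_t^\lambda$ from Lemma 1 for this $\zeta$, and set the other components to zero. Then $w_t$ is regular and $\Phi_j(w_t)=f^j$ for all $j<J/2$. □

Call a block vector *decodable* if it is regular and has at most $W$ nonzero entries.

**LEMMA 4.** *One can assign a finite set $D(w)\subseteq\mathbb O$ to each decodable vector $w$, with $D(0)=\emptyset$, so that:*

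*(a) if $w$ belongs to block $t$, every element of $D(w)$ satisfies $C_t$;*

*(b) $\Phi_0(w)=|D(w)| \bmod 2$;*

*(c) if $w,w',w''$ are decodable, in any blocks, and $\Phi(w)+\Phi(w')=\Phi(w'')$, then $D(w)\,\triangle\,D(w')=D(w'')$.*

*Proof.* Let $Y^\lambda$ be the set that Lemma 2 assigns to $w^\lambda$. Let $Y(w)$ consist of the elements $f$ that equal $\psi_\lambda(\zeta)$ for an odd number of pairs $(\lambda,\zeta)$ with $\zeta\in Y^\lambda$. This set is stable, has at most $W$ elements, and satisfies
$$\sum_{f\in Y(w)}f^i=\Phi_i(w)\qquad(0\le i<J/2).$$
Put $D(w)=Y(w)\cap\mathbb O$.

Part (c) follows from (3), because $3W\le J/2$. Part (b) follows because the conjugacy classes outside $\mathbb O$ have even size.

For (a), let $f\in D(w)$. For some $\lambda\in C_t$, exactly one of the two roots $\zeta,\zeta+1$ of $\psi_\lambda(X)=f$ lies in $Y^\lambda$, say $\zeta$. Every automorphism of $\overline{\mathbb K}$ over $\mathbb K(f)$ preserves both the pair of roots and $Y^\lambda$, so it fixes $\zeta$. Hence $\zeta\in\mathbb K(f)\subseteq\mathbb O$, and $f$ satisfies $\lambda$. □

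Several ideas in this section have earlier sources. Evaluating the reduced powers of a field element, as in Lemma 1, is the encoding of Parvaresh and Vardy (2005), which Guruswami et al. (2009) use to build expanders. Lemma 2 is a form of BCH decoding (Peterson 1960). Reading a truth assignment from algebraic roots recovered through power sums is an idea we recall from the hardness proof for nearest codewords and closest vectors announced by OpenAI (2026). We cite that work from memory and use none of its statements.

## 5. Programs with a Hidden Tree

**THEOREM 2.** *Given a 3-CNF formula $\varphi$ with $n$ variables and distinct clauses, and integers $1\le s\le n$ and $\kappa\ge8+\log n$, one can construct in time $2^{O(\kappa n/s+\kappa^2)}$ a 0-1 program with objective $x_0$ such that:*

*(i) if $\varphi$ is satisfiable, a tree of depth $O(\kappa^2s)$ proves $x_0\ge1$;*

*(ii) if $\varphi$ is unsatisfiable, then for every family with $|\mathcal F|\le2^{2^{\kappa-8}}$ there is $L\in\mathcal R(\mathcal F)$ with $L(x_0)=0$.*

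*The program has at least $2^{n/s}$ variables. Each row has at most seven nonzero coefficients, all $\pm1$. The optimal value is $0$ or $1$ and can be computed in time polynomial in the size of the program.*

We first describe the program. It encodes a system of parity equations in which the vectors of Lemma 3 select a contradictory subsystem. The linear tests are repeated many times, so that any small set of variables misses a complete copy of each test.

Put $\mathcal B_0=\mathcal B_{m+1}=\emptyset$. For $0\le t\le m$, *test $t$* applies to a pair $(w,w')\in\mathbb F_2^{\mathcal B_t}\times\mathbb F_2^{\mathcal B_{t+1}}$. It requires both vectors to be regular. For $1\le t<m$, it also requires $\Phi(w)=\Phi(w')$. After padding with zero rows, each test is a list of $R=O(J^2s\ell)$ homogeneous equations over $\mathbb F_2$.

Write down $2W+1$ consecutive *copies* of test $0$, then as many of test $1$, and so on. Put $P_0=(2W+1)R$ and $P=(m+1)P_0$. The rows occupy *positions* $1,\ldots,P$, and test $t$ occupies the positions $tP_0<p\le(t+1)P_0$. Let $a_{p,e}$ be the coefficient of the block element $e$ in row $p$.

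For $e\in\mathcal B_t$, put $e^-=(t-1)P_0$ and $e^+=(t+1)P_0$. Let $\tau_e=\operatorname{Tr}(\theta\,\Phi_0(\{e\}))$ if $t=1$, and $\tau_e=0$ otherwise. For regular $w$ we have $\Phi_0(w)\in\mathbb F_2$, since $h_0=h_0^2$ in each component. Hence

$$\tau\cdot w=\Phi_0(w)\quad\text{for every regular } w\in\mathbb F_2^{\mathcal B_1}. \tag{6}$$

The parity system has variables $y_p$ for $1\le p\le P$, and $z_{e,p}$ for $e^-\le p\le e^+$. For each block element $e$ it has a *start* equation, *step* equations and an *end* equation over $\mathbb F_2$:

$$z_{e,e^-}=\tau_e,\qquad z_{e,p-1}+z_{e,p}+a_{p,e}\,y_p=0\ \ (e^-<p\le e^+),\qquad z_{e,e^+}=0. \tag{7}$$

Replace each variable of (7) by the sum modulo 2 of a pair of new binary variables. Each equation then involves at most six variables $x_j$. For every assignment $\alpha$ to these variables that violates the equation, impose

$$x_0+\sum_{j:\,\alpha_j=0}x_j+\sum_{j:\,\alpha_j=1}(1-x_j)\ge1. \tag{8}$$

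The program minimizes the binary variable $x_0$ subject to (8). Its optimal value is $0$ if (7) is solvable and $1$ otherwise, which Gaussian elimination decides.

Since $n\le2^\kappa$ and $m=O(n^3)$, we have $P=2^{O(\kappa)}$. Also $|\mathcal D|=k2^{\kappa\ell}\ge2^{n/s}$ and $\kappa\ell=O(\kappa n/s+\kappa^2)$. This gives the stated bounds on size and construction time.

*Proof of Theorem 2(i).* Let $w$ be the union of the sets $w_t$ from Lemma 3. These sets pass all the tests. For $0\le p\le P$, define
$$Z_p=\sum_{e\in w:\ e^-\le p<e^+}z_{e,p}.$$
Each sum has at most $2k$ terms, and $Z_P=0$ because its sum is empty.

We describe a procedure that queries variables until it finds a violated equation of (7). First query the terms of $Z_0$. If $Z_0=0$, a start equation is violated, because $\tau\cdot w_1=1$ by (6). Otherwise, bisection finds a position $p$ with $Z_{p-1}\ne Z_p$ after at most $2k\lceil\log P\rceil$ further queries.

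Suppose position $p$ belongs to test $t$. The elements $e\in w$ with $e^-<p\le e^+$ are exactly those in $\mathcal B_t\cup\mathcal B_{t+1}$. Add their step equations at $p$. The variable $y_p$ cancels, because the test is passed.

Add also the end equations of the elements of $w$ with $e^+=p$, and the start equations of those with $e^-=p$. The latter have right-hand side zero, since $p\ge1$. The total is the equation $Z_{p-1}+Z_p=0$. One of these $O(k)$ equations is therefore violated, and we query all their variables.

The tree first branches on $x_0$. The child $x_0=1$ is settled. Below $x_0=0$, the tree follows the procedure, using two branchings for each query. At every leaf, the fixed variables violate an inequality (8). The depth is $O(k\log P)=O(\kappa^2s)$. □

For part (ii), we study sums of equations that involve few variables. For a set $\mathcal E$ of equations of (7), let $\partial\mathcal E$ be the set of variables that occur in an odd number of them. Let $\operatorname{rhs}(\mathcal E)$ be the sum of their right-hand sides. Call $\mathcal E$ *narrow* if $|\partial\mathcal E|\le W$. A narrow set may contain arbitrarily many equations.

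**LEMMA 5.** *Assume that $\varphi$ is unsatisfiable. Then there is a function $\iota$ from narrow sets to $\mathbb F_2$ such that:*

*(a) $\iota(\mathcal E)=0$ if $|\mathcal E|\le1$;*

*(b) $\iota(\mathcal E\triangle\mathcal E')=\iota(\mathcal E)+\iota(\mathcal E')$ whenever all three sets are narrow;*

*(c) $\iota(\mathcal E)=\operatorname{rhs}(\mathcal E)$ if $\partial\mathcal E=\emptyset$.*

*Proof.* Let $\epsilon_{e,p}$ indicate whether $\mathcal E$ contains the step equation of $e$ at $p$. Let $\epsilon_{e,e^-}$ and $\epsilon_{e,e^++1}$ do the same for the start and end equations. Then

$$z_{e,p}\in\partial\mathcal E\iff\epsilon_{e,p}\ne\epsilon_{e,p+1},\qquad y_p\in\partial\mathcal E\iff\sum_{e:\,e^-<p\le e^+}a_{p,e}\,\epsilon_{e,p}=1. \tag{9}$$

Call a copy of a test *clean* if $\partial\mathcal E$ contains no variable $y_p$ or $z_{e,p}$ whose position $p$ lies in that copy. Each variable spoils at most one copy, so every test has a clean copy.

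By (9), on a clean copy of test $t$ the value $\epsilon_{e,p}$ is independent of $p$ for each $e\in\mathcal B_t\cup\mathcal B_{t+1}$. Again by (9), these values form a pair $(u_t^+,u_{t+1}^-)$ that passes test $t$.

Choose one clean copy of each test, and put $v_t=u_t^-+u_t^+$ for $1\le t\le m$. The vectors $u_t^\pm$ are regular but may be dense. However, each element at which they differ contributes its own variable $z_{e,p}$ to $\partial\mathcal E$. Thus $v_t$ is decodable.

Let $G_t$ be the set of elements of $\mathbb O$ that satisfy $C_1,\ldots,C_t$. By (5), $G_m=\emptyset$. Define

$$\iota(\mathcal E)=\tau\cdot u_1^-+\sum_{t=1}^m|D(v_t)\cap G_t|\pmod2. \tag{10}$$

We claim that (10) does not depend on the chosen copies. Switching to another clean copy of test $t$ adds a pair $(d,d')$ to $(u_t^+,u_{t+1}^-)$. This pair passes test $t$ by linearity, and (9) gives $|d|,|d'|\le W$. By Lemma 4(c), the sets $D(v_t)$ and $D(v_{t+1})$ change by symmetric differences with $D(d)$ and $D(d')$, respectively. There are three cases.

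- **Case $1\le t<m$.** Here $\Phi(d)=\Phi(d')$, so $D(d)=D(d')$. All elements of this set satisfy $C_{t+1}$, so it has the same intersection with $G_t$ and with $G_{t+1}$. The two changes in (10) cancel.
- **Case $t=0$.** Here $D(d')\subseteq G_1$. By Lemma 4(b) and (6), the sum in (10) changes by $\tau\cdot d'$. The first term changes by the same amount.
- **Case $t=m$.** Nothing changes, because $G_m$ is empty.

This proves the claim.

For (a), a single step equation spoils the copy in which it lies, so all the vectors $u_t^\pm$ vanish.

For (b), among the $2W+1$ copies of each test choose one that is clean for both $\mathcal E$ and $\mathcal E'$. It is also clean for their symmetric difference. With these choices the vectors $u_t^\pm$ and $v_t$ are additive, and Lemma 4(c) gives the result.

For (c), (9) shows that $\epsilon_{e,p}$ is constant in $p$ for every $e$. Hence each $v_t$ is zero, and $u_1^-$ records which start equations of block $1$ belong to $\mathcal E$. Thus $\iota(\mathcal E)=\tau\cdot u_1^-=\operatorname{rhs}(\mathcal E)$. □

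The remaining steps use two standard devices. The first is the functional of Grigoriev (2001) and Schoenebeck (2008). The second is the random restriction for variables replaced by sums of pairs (see Ben-Sasson 2009). We include the details.

*Proof of Theorem 2(ii).* Call $\mathcal E$ *good* if it is narrow and $\iota(\mathcal E)=0$. For a set $U$ of variables of (7), let $\chi_U=(-1)^{\sum_{v\in U}v}$. These functions form a basis of the real functions of those variables. Define
$$L_0(\chi_U)=\begin{cases}(-1)^{\operatorname{rhs}(\mathcal E)}&\text{if }U=\partial\mathcal E\text{ for a good }\mathcal E,\\0&\text{otherwise.}\end{cases}$$
Lemma 5 shows that $L_0$ is well defined and that $L_0(1)=1$.

Among sets of at most $W/2$ variables, write $U\sim U'$ if $U\triangle U'=\partial\mathcal E$ for a good $\mathcal E$. By Lemma 5, this is an equivalence relation. If $U$ and $U'$ belong to a class with representative $U_0$, then
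$$L_0(\chi_U\chi_{U'})=L_0(\chi_U\chi_{U_0})\,L_0(\chi_{U'}\chi_{U_0}).$$
If they belong to different classes, the left side is zero. The matrix of these values is therefore block diagonal, with positive semidefinite blocks of rank one. Hence

$$L_0(q^2)\ge0\quad\text{if }\deg q\le W/2. \tag{11}$$

Let $\nu$ be the indicator that a given equation of (7) is violated. Single equations are good, so $L_0(\nu^2)=L_0(\nu)=0$. The Cauchy–Schwarz inequality for the form (11) gives

$$L_0(\nu q)=0\quad\text{if }\deg q\le W/2. \tag{12}$$

We now restrict the variables of the program. Set $x_0=0$. Independently for each variable $v$ of (7), choose one member of its pair at random and fix it to a random bit. Set the other member to $v$ or $1-v$, so that the pair sums to $v$ modulo 2. Write $\phi^*$ for the restriction of a function $\phi$.

A product with factors from at least $W/8$ pairs remains nonzero with probability at most $(3/4)^{W/8}$. We have $|\mathcal F|\le2^{W/32}$ and $2^{1/4}\cdot\tfrac34<1$. Some restriction therefore annihilates all such products in $\mathcal F$. Fix it. Then $\deg q^*\le W/8$ for every $q\in\operatorname{span}\mathcal F$.

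Define $L(\phi)=L_0(\phi^*)$, so that $L(1)=1$ and $L(x_0)=0$. Let $g$ be the slack of an inequality (8), and let $\nu$ be the violation indicator of the corresponding equation. The function $g^*$ depends only on the at most three variables of that equation, and it is nonnegative where $\nu=0$. Thus
$$g^*=g_1^2+\nu g^*,\qquad\text{where } g_1=\sqrt{(1-\nu)g^*}\ \text{ has degree at most three.}$$
Since $W\ge32$, we have $W/4+3\le W/2$. Hence (11) and (12) give
$$L(gq^2)=L_0\big((g_1q^*)^2\big)+L_0\big(\nu g^*(q^*)^2\big)\ge0 .$$
For the constant slack and the bounds, the same argument applies with $\nu=0$. Therefore $L\in\mathcal R(\mathcal F)$. □

## 6. Consequences

*Proof of Theorem 1.* Let $\delta\le1$ be the constant in ETH. Given $\varphi$, apply Theorem 2 with $\kappa=8+\lceil(C+1)\log n\rceil$.

For (a), take $s=\lceil\sqrt{n/\kappa}\,\rceil$. The construction takes time $2^{O(\sqrt{n\log^3n})}$. If $\varphi$ is satisfiable, $M$ obeys the same bound, so a process as in (a) halts within $2^{o(n)}$ steps.

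For (b), take $s=\lceil(\log n)^{3/2}\rceil$. The construction takes time $2^{O(n/\sqrt{\log n})}$. Also $\log\log N\ge\frac12\log n$ for large $n$, because $N\ge2^{n/s}$. If $\varphi$ is satisfiable, there is a tree of depth $O((\log n)^{7/2})$, which is at most $(\log\log N)^4$ for large $n$. A process as in (b) again halts within $2^{o(n)}$ steps.

In either case we can decide $\varphi$ for large $n$ as follows. Compute the optimal value of the program. If it is $0$, then $\varphi$ is unsatisfiable by Theorem 2(i). Otherwise, run the process with $\gamma=1$ for $2^{\delta n/2}$ steps, and declare $\varphi$ satisfiable exactly when it halts.

We have seen that the process halts if $\varphi$ is satisfiable. Conversely, if it halts, it has listed a family of at most $2^n$ products that proves $x_0\ge1$ in at most $(\log N)^C\le n^C$ rounds. By Proposition 1(b), a family of at most $2^{n^{C+1}}\le2^{2^{\kappa-8}}$ products does so in one round. By Theorem 2(ii), $\varphi$ is satisfiable.

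The total time is $O(2^{\delta n})$, contrary to ETH. □

It is equally hard to predict whether convexification will succeed.

**COROLLARY 1.** *Assume ETH, and fix $C\ge2$. Among 0-1 programs with optimal value $1$, no deterministic algorithm running in time $N^{o(\log N/(\log\log N)^3)}$ distinguishes the following cases:*

- *a tree with at most $N$ leaves proves the optimal value;*
- *no family of at most $2^{(\log N)^C}$ products proves any positive bound in one round.*

*Proof.* Use the parameters of Theorem 1(a), and dispose of programs with value $0$ as in its proof. Pad the program with unused variables so that $N$ exceeds the bound on the number of leaves in Theorem 2(i). We still have $\log N=O(\sqrt{n\log^3n})$. Theorem 2(ii) remains valid if the restriction sets the new variables to zero. Such an algorithm would therefore decide $\varphi$ in time $2^{o(n)}$. □

By Proposition 2, the two cases can be distinguished in time $N^{O(\log N)}$ when $C>2$. The distinction is then not NP-hard unless NP has quasi-polynomial algorithms. This is why we assume ETH rather than $\mathrm P\ne\mathrm{NP}$.

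The construction also applies to proof search. A *sum-of-squares refutation* of a CNF formula is an identity
$$-1=\sum_iq_i^2+\sum_\Gamma q_\Gamma\rho_\Gamma$$
on the binary cube, where $\rho_\Gamma$ is the indicator that clause $\Gamma$ is false. The polynomials are listed as sums of monomials in the variables and their complements.

**COROLLARY 2.** *Assume ETH. No deterministic algorithm outputs a sum-of-squares refutation of every unsatisfiable 6-CNF formula in time $M^{o(\log M/(\log\log M)^3)}$, where $M$ is the length of the formula plus the size of its smallest tree-like resolution refutation.*

*Proof.* Deleting $x_0$ from (8) gives a 6-CNF formula. If $\varphi$ is satisfiable, the tree of Theorem 2(i) gives a tree-like resolution refutation.

If $\varphi$ is unsatisfiable, suppose there is a sum-of-squares refutation with fewer than $2^{2^{\kappa-8}}$ monomials. Apply the proof of Theorem 2(ii) to these monomials and the constant $1$. By (11), $L(q_i^2)\ge0$. Each $\rho_\Gamma^*$ equals $\nu\rho_\Gamma^*$ for the corresponding equation, so (12) gives $L(q_\Gamma\rho_\Gamma)=0$. This contradicts $L(-1)=-1$. The rest of the argument is that of Theorem 1(a). □

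A tree gives a Sherali–Adams refutation with unit coefficients, since the indicators of its leaves sum to $1$. Corollary 2 therefore also bounds the time needed to automate the Sherali–Adams and sum-of-squares systems when coefficients are counted in unary. That restriction is substantial: Göös et al. (2022) show that unary Sherali–Adams does not efficiently simulate resolution.

The closest earlier lower bound is that of de Rezende (2021). It has $\log\log M$ in place of our $(\log\log M)^3$, so it remains sharper for algorithms that must return a tree. Atserias and Müller (2020) prove that automating resolution is NP-hard, and de Rezende et al. (2021) extend this to Nullstellensatz and polynomial calculus. The corresponding claim for Sherali–Adams was withdrawn in the revised version of the latter paper. Those NP-hardness results compare an algorithm with the best proof in its own system, whereas Theorem 1 asks a semidefinite method only to keep up with a tree. Our sums $Z_p$, which let few variables stand for exponentially many parities, are in the spirit of the compression method of Razborov (2016).

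Theorem 1 is a statement about convexification, and the hard programs themselves are solved by Gaussian elimination. It does not cover general split disjunctions, or explicitly generated cuts with an unrestricted number of rounds. We leave those extensions open, along with the factor $(\log\log M)^3$ between Theorem 1(a) and Proposition 2.

## References

Adams, W. P., H. D. Sherali. 2005. A hierarchy of relaxations leading to the convex hull representation for general discrete optimization problems. *Annals of Operations Research* **140**(1) 21–47.

Alekhnovich, M., A. A. Razborov. 2008. Resolution is not automatizable unless W[P] is tractable. *SIAM Journal on Computing* **38**(4) 1347–1363.

Atserias, A., M. Müller. 2020. Automating resolution is NP-hard. *Journal of the ACM* **67**(5).

Balas, E. 1979. Disjunctive programming. *Annals of Discrete Mathematics* **5** 3–51.

Beame, P., T. Pitassi. 1996. Simplified and improved resolution lower bounds. *Proceedings of FOCS*. 274–282.

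Ben-Sasson, E. 2009. Size-space tradeoffs for resolution. *SIAM Journal on Computing* **38**(6) 2511–2525.

Chen, B., S. Küçükyavuz, S. Sen. 2011. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Operations Research* **59**(1) 202–210.

de Rezende, S. F. 2021. Automating tree-like resolution in time $n^{o(\log n/\log\log n)}$ is ETH-hard. *Procedia Computer Science* **195** 152–162.

de Rezende, S. F., M. Göös, J. Nordström, T. Pitassi, R. Robere, D. Sokolov. 2021. Automating algebraic proof systems is NP-hard. *Proceedings of STOC*. Revised version: ECCC TR20-064, revision 2, 2022.

Gläser, M., M. E. Pfetsch. 2024. On computing small variable disjunction branch-and-bound trees. *Mathematical Programming* **206** 145–173.

Göös, M., A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao. 2022. Separations in proof complexity and TFNP. arXiv:2205.02168.

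Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* **259** 613–622.

Guruswami, V., C. Umans, S. Vadhan. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* **56**(4).

Impagliazzo, R., R. Paturi. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* **62**(2) 367–375.

Lasserre, J. B. 2001. An explicit exact SDP relaxation for nonlinear 0-1 programs. *Proceedings of IPCO*. 293–303.

Lauria, M., J. Nordström. 2015. Tight size-degree bounds for sums-of-squares proofs. arXiv:1504.01656.

Lovász, L., A. Schrijver. 1991. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization* **1**(2) 166–190.

Mertz, I., T. Pitassi, Y. Wei. 2019. Short proofs are hard to find. *Proceedings of ICALP*.

OpenAI. 2026. Announcement of polynomial-factor hardness for the closest vector and nearest codeword problems. Cited from memory.

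Owen, J. H., S. Mehrotra. 2001. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming* **89** 437–448.

Parvaresh, F., A. Vardy. 2005. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *Proceedings of FOCS*. 285–294.

Peterson, W. W. 1960. Encoding and error-correction procedures for the Bose–Chaudhuri codes. *IRE Transactions on Information Theory* **6**(4) 459–470.

Razborov, A. A. 2016. A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM* **63**(2).

Schoenebeck, G. 2008. Linear level Lasserre lower bounds for certain $k$-CSPs. *Proceedings of FOCS*. 593–602.

Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3**(3) 411–430.

Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* **54** 435–447.
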